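\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}

\title{An Optimal Algorithm for Adversarial Bandits\\ with Late Full Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

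\begin{document}
\maketitle

\begin{abstract}
We study adversarial multi-armed bandits in which feedback comes in two stages: the loss of the played arm arrives after $d$ rounds, and the losses of all $k$ arms arrive after $h\ge d$ rounds. We determine the $n$-round minimax regret against an oblivious adversary within universal constants, for all values of the four parameters. For $h\ge k$ it is $\Theta(\min\{n,\sqrt{kh}+\sqrt{(d+1)n\log(k)}\})$, and for $2\le h<k$ the term $\sqrt{kh}$ is replaced by $h\log(k)/\log(h)$. The rate of \citet{ZS20} is the endpoint $h=n$. Thus the price of bandit feedback depends on how long the record stays incomplete, and not on the horizon. In particular, $\Theta(k/\log(k))$ looks at the cumulative losses are necessary and sufficient for a bandit learner to attain the full-information rate, however long the game. The upper bound extends to arbitrary unknown delays. Its proof replaces the fixed comparator by a random one that has the same mean and follows the sampling noise of the algorithm. Obliviousness is essential: against an adaptive adversary, combining the two kinds of feedback gains at most a factor of order $\sqrt{\log(k)}$.
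\end{abstract}

\section{Introduction}

A decision maker usually learns the outcome of its own action first, and the outcomes of the alternatives much later. A driver knows the duration of a trip on arrival, while travel times on the other routes are published weeks afterward. A service that answers each request with one of several models sees how that model performed, and replays its logs through the other models in an occasional offline job. Such a problem is a bandit problem with respect to the recent past and a full-information problem with respect to the distant past.

Each kind of feedback is well understood in isolation. Consider $k$ arms, $n$ rounds, and an oblivious adversary. If the loss vectors arrive after $h$ rounds and nothing else is observed, the minimax regret is of order $\sqrt{(h+1)n\log(k)}$ \citep{WO02}. If only the loss of the played arm is observed, after $d$ rounds, it is of order
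\begin{equation}\label{eq:zs}
\sqrt{kn}+\sqrt{dn\log(k)}\,.
\end{equation}
The lower bound in \eqref{eq:zs} is due to \citet{CGMM16}. The upper bound is due to \citet{ZS20}, who, following \citet{TCS19} and \citet{BZCBB19}, also allow arbitrary unknown delays. Their algorithm is Follow the Regularized Leader (FTRL) with one regularizer for each term: Tsallis entropy pays for feedback being partial, and negative entropy pays for feedback being late.

A learner with both kinds of feedback can ignore one of them and obtain the smaller of the two rates. To our knowledge, no better worst-case guarantee has been published for this model. For $h\ge k$ this amounts to discarding the loss vectors. We show that the correct rate for $h\ge k$ is
\begin{equation}\label{eq:new}
\sqrt{kh}+\sqrt{(d+1)n\log(k)}\,.
\end{equation}
The first term is the regret of an $h$-round bandit game, and the second would be incurred even if the whole loss vector came with the early feedback. So the learner pays for partial feedback only once, although its record of the last $h$ rounds is incomplete throughout the game.

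For example, if $d=0$ and $h=k=\sqrt n$, each kind of feedback alone gives regret of order at least $n^{3/4}$, and the two together give $\sqrt{n\log(n)}$. For large $n$, the loss vectors may be as late as $n\log(k)/k$ rounds, a fixed fraction of the horizon, before the full-information rate is lost.

\begin{table}[t]
\caption{Regret with early bandit feedback and late full information (``reports''). All entries are capped at $n$. The function $\psi$ is defined in \eqref{eq:psi}. The adversary is oblivious except in the last row.}
\label{tbl:summary}
\centering\small\smallskip
\begin{tabular}{lll}
\hline
Setting & Regret & Reference\\
\hline
Reports only & $\Theta(\sqrt{(h+1)n\log(k)})$ & \citet{WO02}\\
Own loss only & $\Theta(\sqrt{kn}+\sqrt{dn\log(k)})$ & \citet{ZS20}\\
Both, $h\ge k$ & $\Theta(\sqrt{kh}+\sqrt{(d+1)n\log(k)})$ & This paper\\
Both, $2\le h<k$ & $\Theta(h\log(k)/\log(h)+\sqrt{(d+1)n\log(k)})$ & This paper\\
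\hline
Own loss only, arbitrary delays & $\cO(\sqrt{kn}+\min_S(|S|+\sqrt{D_{\bar S}\log(k)}))$ & \citet{ZS20}\\
Both, arbitrary delays & $\cO(\min_S(\psi(k,h_{\bar S})+|S|+\sqrt{(n+D_{\bar S})\log(k)}))$ & This paper\\
\hline
Both, adaptive adversary & $\Omega(\sqrt{n\min\{h,k\}})$ & This paper\\
\hline
\end{tabular}
\end{table}

Our contributions, summarized in Table~\ref{tbl:summary}, are the following.
\begin{enumerate}
\item We determine the minimax regret within constants for every $n$, $k$, $d$, and $h$.
\item We give an algorithm that attains it without knowing the horizon or the delays. The algorithm handles arbitrary delay sequences, and its guarantee contains both regret bounds of \citet{ZS20}, up to constants, as special cases.
\item We show that a bandit learner that may inspect the cumulative losses $m$ times has minimax regret $\Theta(\sqrt{kn/(m+1)}+\sqrt{n\log(k)})$, provided $n\ge4k(m+1)$.
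\item We prove that \eqref{eq:new} fails against adaptive adversaries, even for pseudo-regret. Hence it cannot follow from the usual analysis of FTRL with unbiased loss estimators, which applies to such adversaries too.
\end{enumerate}

The closest earlier work on the feedback model is by \citet[Section 6.1]{RS13}. They combine immediate bandit feedback with delayed loss vectors, which serve as predictions. This yields variance-type bounds, whose worst case is still a bandit rate. \citet{HC22} let the delay depend on the arm, but not on whether the arm was played. \citet{MZS22} prove that the bound of \citet{ZS20} for arbitrary delays is tight for non-increasing delay sequences. Our main technical result is a bandit regret bound that is very small for comparators near a given distribution. Trade-offs between the regret to a baseline and to the best arm were studied by \citet{EKMW08}, \citet{L15}, and \citet{MSSVC25}. We need a bound that grows only \emph{quadratically} with the distance from the baseline, so that it can be summed over many blocks of rounds.

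Section~\ref{sec:problem} defines the game and Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:results} states the results, Section~\ref{sec:analysis} proves the upper bounds, and Section~\ref{sec:discussion} lists limitations and open questions. The supporting lemmas and the lower bounds are proved in the supplementary material.

\section{Problem setting}\label{sec:problem}

There are $k\ge2$ arms. Before the game, the adversary fixes loss vectors $\ell_1,\dots,\ell_n\in[0,1]^k$ and integers $0\le d_t\le h_t\le n-t$. In round $t$ the learner plays an arm $A_t\in[k]$. It receives the \emph{observation} $(t,\ell_{t,A_t})$ at the end of round $t+d_t$, and the \emph{report} $(t,\ell_t)$ at the end of round $t+h_t$. The regret is
\[
\Reg_n=\E\left[\sum_{t=1}^n\ell_{t,A_t}\right]-\min_{i\in[k]}\sum_{t=1}^n\ell_{t,i}\,.
\]
By \emph{uniform delays} $(d,h)$, where $0\le d\le h\le n$, we mean $d_t=\min\{d,n-t\}$ and $h_t=\min\{h,n-t\}$. If $h_t=n-t$ for all $t$, no report can be used, and we recover the setting of \citet{ZS20}.

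\paragraph{Some technical definitions}
For $S\subseteq[n]$ we write $\bar S=[n]\setminus S$, $D_{\bar S}=\sum_{t\in\bar S}d_t$, and $h_{\bar S}=\max_{t\in\bar S}h_t$, with $h_\varnothing=0$. The total delay of the observations is $D=D_{[n]}$. The price of late reports is
\begin{equation}\label{eq:psi}
\psi(k,h)=\begin{cases}\sqrt{kh}&\text{if }h\ge k,\\ h\log(ek)/\log(eh)&\text{if }1\le h<k,\end{cases}
\end{equation}
with $\psi(k,0)=0$. It is non-decreasing in $h$. We write $\Delta$ for the probability simplex in $\R^k$, $\Delta_+$ for its points with positive coordinates, $\e_i$ for the standard basis vectors, $\TV$ for total variation distance, and $D_F$ for the Bregman divergence of $F$. For $u,x\in\Delta_+$ let
\[
\KL(u,x)=\sum_{i=1}^ku_i\log\frac{u_i}{x_i}\,,\qquad T(u,x)=\sum_{i=1}^k\frac{(\sqrt{u_i}-\sqrt{x_i})^2}{\sqrt{x_i}}\,.
\]

\section{Algorithm}\label{sec:algorithm}

The algorithm has two parameters, a block length $h$ and a learning rate $\eta$.

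\begin{definition}
A pair $(h,\eta)$ is \emph{admissible} if $h\ge1$ is an integer and $0<\eta\le\log(k)/(200\,\psi(k,h))$. For such a pair we set
\[
\kappa=\frac1{2h}\,,\qquad \beta=\begin{cases}14\sqrt h&\text{if }h\ge k,\\0&\text{if }h<k.\end{cases}
\]
\end{definition}

We cut time into consecutive blocks $\cI_1,\cI_2,\dots$ of $h$ rounds (the last may be shorter). The reports determine a distribution $x_j$ for each block, called its \emph{anchor}. The observations drive a bandit algorithm that moves around the anchor during the block.

\paragraph{The anchors}
Let $L_j=\sum_{t\in\cI_j:\,h_t\le h}\ell_t$. This vector is known by the end of block $j+1$. Following \citet{WO02}, we treat odd and even blocks separately. With $\Lambda_j=L_{j-2}+L_{j-4}+\cdots$ and $\Lambda_1=\Lambda_2=0$, we set
\begin{equation}\label{eq:anchor}
x_j=\argmin_{x\in\Delta}\ip{x,\Lambda_j}+F(x)\,,\qquad F(x)=\frac2\eta\sum_{i=1}^kx_i\log(x_i)-60\beta\sum_{i=1}^k\sqrt{x_i}\,.
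\end{equation}
This is the hybrid regularizer of \citet{ZS20}, except that the weight of the Tsallis entropy does not grow with time. We have $x_j\in\Delta_+$ and
\begin{equation}\label{eq:DF}
D_F(u,x)=\frac2\eta\KL(u,x)+30\beta\,T(u,x)\,.
\end{equation}

\paragraph{The urn}
Given an anchor $x$, define for $z>0$
\[
g_i(z)=\frac1\eta+\frac\beta{\sqrt{z+x_i}}\,,
\]
and let $f_i$ satisfy $f_i''(z)=g_i(z)/z$. Then $f_i'$ is an increasing bijection from $(0,\infty)$ to $\R$. Algorithm~\ref{alg:urn} maintains a state $w\in\Delta_+$ and takes inputs $(I,y)$, where $I$ is an arm and $y\in[0,1]$ is a reward.

\begin{algorithm}[ht]
\caption{Urn with anchor $x$}\label{alg:urn}
\DontPrintSemicolon
\textbf{Initialize} $w=x$\;
\For{each input $(I,y)$}{
\emph{Reinforce:} $\tilde w=w+\dfrac{y}{g_I(w_I)}\,\e_I$\;
\emph{Project:} find $\bar w\in\Delta_+$ and $\nu\ge0$ such that $f_i'(\bar w_i)=f_i'(\tilde w_i)-\nu$ for all $i$\;
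\emph{Pull:} set $w=(1-\kappa)\bar w+\kappa x$\;
}
\end{algorithm}

Reinforcement without importance weights goes back to \citet{C73}, and updates of this type were analyzed for adversarial bandits by \citet{ZM24}. The pull is the fixed-share step of \citet{HW98}, directed at the anchor.

The urn expects an arm drawn from its current state, whereas a delayed observation concerns an arm drawn from an earlier state. Algorithm~\ref{alg:main} bridges the two by a maximal coupling and supplies the largest possible reward when the coupling fails. This is a sampled analogue of the delay-adapted estimator of \citet{JLLMR22}. Updates to the urns of finished blocks do not affect the play and are included only to simplify the analysis.

\begin{algorithm}[ht]
\caption{Anchored urns for bandits with late reports}\label{alg:main}
\DontPrintSemicolon
\KwIn{An admissible pair $(h,\eta)$}
\For{$t=1,2,\dots$}{
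\If{$t$ is the first round of a block $\cI_j$}{Compute $x_j$ by \eqref{eq:anchor} and start a new urn with anchor $x_j$\;}
Let $\pi_t$ be the state of the urn of the current block, and sample $A_t\sim\pi_t$\;
\For{each $s$ with $s+d_s=t$ and $d_s\le1/\eta$, in increasing order}{
Take the urn of the block containing $s$, and let $w$ be its state\;
With probability $\min\{1,w_{A_s}/\pi_{s,A_s}\}$ give it the input $(A_s,\,1-\ell_{s,A_s})$\;
Otherwise draw $I$ with probabilities proportional to $(w_i-\pi_{s,i})_+$ and give it the input $(I,1)$\;
}
}
\end{algorithm}

\subsection{Intuition behind the urn}

If the learner could play the \emph{next} anchor $x_{j+2}$ in block $j$, its regret would be bounded in terms of the range of $F$, with $D_F(x_{j+2},x_j)$ to spare in every block. This is the be-the-leader argument \citep{KV05}. It therefore suffices for the urn to have regret at most $D_F(u,x_j)+\cO(\eta h)$ against $u=x_{j+2}$.

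A standard bandit analysis gives an additional variance term of order $\sqrt{kh}$ per block, even for $u=x_j$. That term charges the algorithm for the distance that sampling noise puts between its state and the comparator. Against an oblivious adversary, however, $u$ has the same expected loss as any random comparator with mean $u$. We let the comparator receive the same multiplicative noise as the urn. Our potential is concave under common scaling of its two arguments, so shared noise is free, and keeping the comparator in the simplex costs only $\cO(\eta)$ per round.

The noise can be shared only on arms where the urn and the comparator have comparable weights. On the other arms the variance must still be paid. There the pull decreases the potential quickly, and this decrease covers the cost.

\subsection{Tuning of the parameters}\label{sec:tuning}

\paragraph{Simple tuning}
If $n$, $D$, and an upper bound $h\ge1$ on the report delays are known, we use this $h$ and
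\[
\eta=\frac{\log(k)}{200\,\psi(k,h)+\sqrt{(n+D)\log(k)}}\,.
\]

\paragraph{Advanced tuning}
Otherwise both parameters are tied to a regret budget $b\in\{2^r\log(ek):r=0,1,\dots\}$. Let $\eta(b)=\log(k)/(200b)$, and let $h(b)$ be the largest integer with $\psi(k,h(b))\le b$. This pair is admissible. Define
\[
W_t(b)=\eta(b)\,t+\sum_{s<t}\min\big\{1,\ \eta(b)\min\{d_s,t-s\}\big\}+\big|\{s<t:\min\{h_s,t-s\}>h(b)\}\big|\,.
\]
This quantity is known at the start of round $t$ and is non-decreasing in $t$. Let $b_t$ be the smallest budget with $W_t(b_t)\le b_t$. In round $t$ we use the parameters $(h(b_t),\eta(b_t))$. Whenever $b_t$ increases, we restart Algorithm~\ref{alg:main} and ignore all feedback about earlier rounds. Giving up on feedback after a waiting time is the skipping idea of \citet{TCS19} and \citet{ZS20}.

\section{Main results}\label{sec:results}

All constants hidden in this section are universal.

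\subsection{The minimax regret for uniform delays}

\begin{theorem}\label{thm:minimax}
For all $k\ge2$, $n\ge1$, and $0\le d\le h\le n$, the minimax regret under uniform delays $(d,h)$ is
\[
\Theta\left(\min\left\{n,\ \psi(k,h)+\sqrt{(d+1)n\log(k)}\right\}\right).
\]
\end{theorem}

The upper bound is the case $S=\varnothing$ of the next theorem. The lower bound holds even if the learner knows all the parameters, and is proved in Section~\ref{app:lower}.

\subsection{Adaptation to arbitrary delays}

\begin{theorem}\label{thm:adaptive}
For all losses and delays, Algorithm~\ref{alg:main} with advanced tuning satisfies
\[
\Reg_n=\cO\left(\min_{S\subseteq[n]}\left\{\psi(k,h_{\bar S})+|S|+\sqrt{(n+D_{\bar S})\log(k)}\right\}\right).
\]
\end{theorem}

The proof is in Section~\ref{sec:doubling}. The algorithm needs to know only $k$. In particular, it need not know whether any report will arrive in time. For $n\ge k$ we have $\psi(k,h_{\bar S})\le\sqrt{kn}$, and for $n<k$ we have $\Reg_n\le n\le\sqrt{kn}$. Hence the theorem implies the bound $\cO(\sqrt{kn}+\min_S(|S|+\sqrt{D_{\bar S}\log(k)}))$ of \citet{ZS20}.

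\subsection{Bandits with a few snapshots}

Algorithm~\ref{alg:main} uses the reports only through block totals. Consider, then, the ordinary bandit game with no delays and no reports, with one addition: at the end of at most $m$ rounds $t$ of its choice, the learner may request the \emph{snapshot} $\sum_{s\le t}\ell_s$.

\begin{theorem}\label{thm:snapshots}
For $m\ge0$ and $n\ge4k(m+1)$, the minimax regret with $m$ snapshots is
\[
\Theta\left(\sqrt{\frac{kn}{m+1}}+\sqrt{n\log(k)}\right).
\]
Evenly spaced snapshots attain this rate.
\end{theorem}

The upper bound is proved in Section~\ref{sec:general} and the lower bound in Section~\ref{app:lower}.

\subsection{The role of obliviousness}

An adaptive adversary may choose $\ell_t$, possibly at random, as a function of $A_1,\dots,A_{t-1}$.

\begin{theorem}\label{thm:separation}
Let $d=0$ and $1\le h\le n$. For every learner there is an adaptive adversary such that
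\[
\max_{i\in[k]}\E\left[\sum_{t=1}^n(\ell_{t,A_t}-\ell_{t,i})\right]\ge\frac1{56}\sqrt{n\min\{h,k\}}\,.
\]
\end{theorem}

Ignoring one of the two kinds of feedback matches this bound up to a factor of order $\sqrt{\log(k)}$. The proof is in Section~\ref{app:lower}.

\section{Analysis of anchored urns}\label{sec:analysis}

The core of the analysis is the following theorem. It concerns a single urn and involves neither delays nor reports.

\begin{theorem}\label{thm:urn}
Let $(h,\eta)$ be admissible. Fix $x,u\in\Delta_+$ and $\ell_1,\dots,\ell_{n'}\in[0,1]^k$ with $n'\le h$. If $\beta=0$, assume that $u_i\le e^{\eta h}x_i$ for all $i$. Suppose that the urn with anchor $x$ receives inputs $(I_t,y_t)$, $t=1,\dots,n'$, such that $1-\ell_{t,I_t}\le y_t\le1$ and, given the earlier inputs, $I_t$ is distributed according to the current state $w_t$. Then
\[
\E\left[\sum_{t=1}^{n'}(1-y_t)\right]\le\sum_{t=1}^{n'}\ip{u,\ell_t}+D_F(u,x)+250\,\eta n'\,.
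\]
\end{theorem}

\begin{remark}
The last term carries no factor $k$. With a uniform anchor, $h=n\ge k$, and the largest admissible $\eta$, the urn is an ordinary bandit algorithm with regret $\cO(\sqrt{kn})$ to the best arm and $\cO(\log(k)\sqrt{n/k})$ to the average arm.
\end{remark}

\paragraph{The potential}
We use the Bregman divergence of $\sum_if_i$,
\[
\cB(v,w)=\sum_{i=1}^kB_i(v_i,w_i)\,,\qquad B_i(v_i,w_i)=\int_{w_i}^{v_i}(v_i-z)\,\frac{g_i(z)}z\,dz\ \ge0\,.
\]
Let $\E_t$ denote expectation given the first $t-1$ inputs, and let $\gamma_{t,i}=\E_t[y_t\mid I_t=i]$. Let $\tilde w_t$ and $\bar w_t$ be the intermediate points of step $t$. With $\bar w_0=x$ we have $w_t=(1-\kappa)\bar w_{t-1}+\kappa x$ for all $t\ge1$.

\paragraph{The random comparator}
The comparator exists only in the analysis. Set $\bar v_0=u$ and
\[
v_t=(1-\kappa)\bar v_{t-1}+\kappa u\,.
\]
Within step $t$ we drop the index $t$ and write $\rho_i=v_i/w_i$ and $\lambda_i=1/g_i(w_i)\le\eta$. Given a set $\cT$ of \emph{tracked} arms and a vector $p\in\Delta$, we define
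\begin{equation}\label{eq:comparator}
a=\rho_I\lambda_Iy\,\bbI\{I\in\cT\}\,,\qquad\tilde v=v+a\,\e_I\,,\qquad\bar v=v+a(\e_I-p)-\E_t[a(\e_I-p)]\,.
\end{equation}
Thus, when a tracked arm is reinforced, $v_I$ and $w_I$ are multiplied by the same factor. The correction $\delta=\bar v-\tilde v$ restores the total mass and the conditional mean. It remains to specify $\cT$ and $p$. We also define a floor $c\in\R^k$ and a charge $Q_t$.
\begin{itemize}
\item If $\beta=0$, then $\cT=[k]$, $p=v$, $c=0$, and $Q_t=\kappa\,\cB(v,w)$.
\item If $\beta>0$, call arm $i$ \emph{rising} if $u_i>4x_i$. Let $c_i=u_i/2$ for rising arms and $c_i=0$ for the others. Let $\cT$ consist of the arms that are not rising and have $\rho_i\in[1/16,16]$, and let
\[
p_i=\frac{v_i-c_i}{P\,g_i(v_i)}\,,\qquad P=\sum_{j=1}^k\frac{v_j-c_j}{g_j(v_j)}\,,\qquad Q_t=\frac1\beta\sum_{i\notin\cT}\rho_i\sqrt{w_i+x_i}\,.
\]
\end{itemize}
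We first derive the theorem from Lemmas~\ref{lem:feasible}, \ref{lem:noise}, and \ref{lem:pull}, and state them afterward.

\begin{proof}[Proof of Theorem~\ref{thm:urn}]
Lemmas~\ref{lem:noise} and \ref{lem:pull} together give
\[
\E\ip{v_t-w_t,\gamma_t}\le\E\big[\cB(\bar v_{t-1},\bar w_{t-1})-\cB(\bar v_t,\bar w_t)\big]+250\eta+\frac1h\left(\frac{\KL(u,x)}\eta+28\beta\,T(u,x)\right).
\]
Since $g_i(z)\le1/\eta+\beta/\sqrt z$, we have $\cB(u,x)\le\KL(u,x)/\eta+2\beta\,T(u,x)$. Summing over $t\le n'\le h$ and using \eqref{eq:DF}, we obtain
\[
\sum_{t=1}^{n'}\E\ip{v_t-w_t,\gamma_t}\le D_F(u,x)+250\,\eta n'\,.
\]
Now $\E\ip{w_t,\gamma_t}=\E[y_t]$ and $\gamma_{t,i}\ge1-\ell_{t,i}$. By Lemma~\ref{lem:feasible},
\[
\E\ip{v_t,\gamma_t}\ge1-\E\ip{v_t,\ell_t}=1-\ip{u,\ell_t}\,.
\]
The last equality is where we use that $\ell_t$ is deterministic. The claim follows.
\end{proof}

\paragraph{Support lemmas for the proof of Theorem~\ref{thm:urn}}
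The lemmas hold under the assumptions of the theorem and are proved in Section~\ref{app:lemmas}. The first says that the comparator is legitimate.

\begin{lemma}\label{lem:feasible}
For all $t\le n'$, the vectors $v_t$ and $\bar v_t$ lie in $\Delta$, strictly exceed $c$ in every coordinate, and have expectation $u$. In every step $|\delta_i|\le(v_i-c_i)/2$ for all $i$.
\end{lemma}

The second bounds the cost of the sampling noise.

\begin{lemma}\label{lem:noise}
For all $t\le n'$,
\[
\E_t[\cB(\bar v_t,\bar w_t)]\le\cB(v_t,w_t)+\ip{w_t-v_t,\gamma_t}+250\eta+Q_t\,.
\]
\end{lemma}

The third shows that the preceding pull pays the charge $Q_t$.

\begin{lemma}\label{lem:pull}
For all $t\le n'$,
\[
\E[\cB(v_t,w_t)+Q_t]\le\E[\cB(\bar v_{t-1},\bar w_{t-1})]+\frac1h\left(\frac{\KL(u,x)}\eta+28\beta\,T(u,x)\right).
\]
\end{lemma}

\subsection{Regret bound for fixed parameters}\label{sec:general}

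To handle delayed observations we need the urn to move slowly.

\begin{lemma}\label{lem:slow}
Each input changes the state of the urn by at most $2\eta$ in total variation.
\end{lemma}

\begin{proof}
Since $\nu\ge0$, we have $\bar w\le\tilde w$ coordinatewise, so $\TV(w,\bar w)=\sum_i(\bar w_i-w_i)_+\le\eta$. Therefore $\TV(\bar w_t,x)\le(1-\kappa)\TV(\bar w_{t-1},x)+\eta$, and by induction $\TV(\bar w_t,x)\le\eta/\kappa$. The pull then moves the state by $\kappa\TV(\bar w_t,x)\le\eta$.
\end{proof}

\begin{theorem}\label{thm:general}
For every admissible pair $(h,\eta)$ and all losses and delays, Algorithm~\ref{alg:main} satisfies
\[
\Reg_n\le\frac{14\log(k)}\eta+250\,\eta n+2\sum_{t=1}^n\min\{1,\eta d_t\}+|\{t:h_t>h\}|\,.
\]
In particular, simple tuning gives $\Reg_n\le2800\,\psi(k,h)+264\sqrt{(n+D)\log(k)}$.
\end{theorem}

\begin{proof}
The anchors are deterministic. Fix a block $\cI_j$, and call $s\in\cI_j$ \emph{kept} if $d_s\le1/\eta$. Each kept round $s$ produces one input $(I_s,y_s)$ to the urn of the block, and the order of these inputs is deterministic.

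\emph{The inputs are valid.} Generate $A_s$ from $\pi_s$, and carry out the coupling for round $s$, using an independent random seed attached to $s$. By induction on the order of the inputs, each state of the urn is a function of the seeds of the rounds processed so far. Let $w$ be the state just before $s$ is processed. Both $w$ and the earlier state $\pi_s$ are functions of the seeds of rounds processed before $s$. Given these seeds, $A_s\sim\pi_s$. Hence the coupling fails with probability $\TV(\pi_s,w)$, and $I_s=i$ with probability $\min\{w_i,\pi_{s,i}\}+(w_i-\pi_{s,i})_+=w_i$. In both branches $1-\ell_{s,I_s}\le y_s\le1$.

\emph{The cost of delay.} Unless the coupling fails, $\ell_{s,A_s}=1-y_s$. Let $\tau_s$ be the number of inputs that the urn receives after $s$ is played and before $s$ is processed. By Lemma~\ref{lem:slow},
\[
\E[\ell_{s,A_s}]\le\E[1-y_s]+2\eta\tau_s\,.
\]
A pair of kept rounds $s<s'$ contributes at most $1$ to the sum of the $\tau$'s, and contributes only if $s'\le s+d_s$. So $\sum_s\tau_s\le\sum_sd_s$, where both sums run over kept rounds. A round that is not kept has loss at most $1=\min\{1,\eta d_s\}$.

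\emph{One block.} Apply Theorem~\ref{thm:urn} to the kept rounds, with $x=x_j$ and $u=x_{j+2}$. Formula \eqref{eq:anchor} defines $x_{j+2}$ also for the last two blocks. If $\beta=0$, then $x_{j+2,i}$ is proportional to $x_{j,i}e^{-\eta L_{j,i}/2}$ with $L_{j,i}\in[0,h]$, so the condition on $u$ holds. We obtain
\[
\E\Bigg[\sum_{t\in\cI_j}\ell_{t,A_t}\Bigg]\le\ip{x_{j+2},L_j}+D_F(x_{j+2},x_j)+\sum_{t\in\cI_j}\big(250\eta+2\min\{1,\eta d_t\}+\bbI\{h_t>h\}\big)\,.
\]

\emph{Summing over blocks.} Let $\Phi_j=\ip{x_j,\Lambda_j}+F(x_j)$. Since $x_j$ is a minimizer in the relative interior of $\Delta$, we have $\ip{u,\Lambda_j}+F(u)=\Phi_j+D_F(u,x_j)$ for all $u\in\Delta$. Consequently,
\[
\ip{x_{j+2},L_j}+D_F(x_{j+2},x_j)=\Phi_{j+2}-\Phi_j\,.
\]
Over the blocks of one parity these terms telescope. For any arm $i$, their sum is at most the total loss of $i$ on those blocks plus
\[
F(\e_i)-\min_\Delta F\le\frac{2\log(k)}\eta+60\beta\sqrt k\le\frac{7\log(k)}\eta\,,
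\]
where we used $\beta\sqrt k\le14\,\psi(k,h)$ and admissibility. Adding the two parities proves the first claim, and the second follows by substitution.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:snapshots}]
Take $h=\lceil n/(m+1)\rceil\ge k$, so that there are at most $m+1$ blocks. Request a snapshot at the end of every block but the last. Differences of snapshots give all the vectors $L_j$ that the algorithm uses. Now apply Theorem~\ref{thm:general} with simple tuning and $D=0$.
\end{proof}

\subsection{Regret bound for advanced tuning}\label{sec:doubling}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Consider a phase, that is, a maximal interval of rounds with the same budget $b$, and let $t$ be its last round. View it as a separate game in which $d_s$ and $h_s$ are truncated at $t-s$. Truncation does not change the actions in the phase. Indeed, it affects only observations that arrive after the last action, and every round $s$ of a block whose total is used in the phase has $t-s>h(b)$. By Theorem~\ref{thm:general}, the regret in the phase is at most $2800\,b+250\,W_t(b)\le3050\,b$. The budgets at least double between phases, so $\Reg_n\le6100\,b_n$.

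Fix $S$ and let $b^*=\psi(k,h_{\bar S})+4|S|+\sqrt{(n+D_{\bar S})\log(k)}$. Every budget $b\ge b^*$ satisfies $h(b)\ge h_{\bar S}$, and hence
\[
W_n(b)\le\eta(b)(n+D_{\bar S})+2|S|\le\frac b{200}+\frac b2\le b\,.
\]
So either $b_n\le2b^*$, and we are done, or $b_n=\log(ek)$. In the latter case $\Reg_n\le\min\{n,6100\log(ek)\}=\cO(\sqrt{n\log(k)})$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The two terms in the regret of delayed bandits depend on two different waiting times. The full-information term depends on the time until the learner sees its own loss. The bandit term depends on the time until it sees everything, and equals $\sqrt{kn}$ in the classical model only because that time is the horizon.

Our bounds hold in expectation, and we have not optimized their constants. Unlike the algorithm of \citet{ZS20}, our advanced tuning uses restarts.

Two extensions remain open. The first is structured problems. Theorem~\ref{thm:adaptive} applies to any finite set of actions, but for linear bandits we expect that the number of arms in $\sqrt{kh}$ can be replaced by the dimension, up to logarithmic factors. The second is feedback with more than two stages. Suppose that the learner sees its own loss at once, and that the losses revealed within $\tau$ rounds are described by an undirected feedback graph with independence number $\alpha_\tau$. We conjecture that regret $\sqrt{\sum_{\tau<n}\alpha_\tau}$ is achievable up to logarithmic factors. Theorem~\ref{thm:minimax} confirms this when the graph jumps from empty to complete.

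\newpage
\section{SUPPLEMENTARY MATERIAL}

\subsection{Properties of the potential}\label{app:facts}

In this subsection all variables are scalars. Let $g(z)=\alpha_1+\alpha_2(z+x)^{-1/2}$ with $\alpha_1,\alpha_2\ge0$ and $x>0$. For $v,w>0$ write $\rho=v/w$ and
\[
B(v,w)=\int_w^v(v-z)\frac{g(z)}z\,dz\,,\qquad J(v,w)=\int_w^v\frac{g(z)}z\,dz\,.
\]
Then $\partial_vB=J$ and $\partial_wB=g(w)(1-\rho)$.

\begin{fact}\label{fact:g}
The function $g(z)$ is non-increasing, $\sqrt z\,g(z)$ is non-decreasing, and $z\,g(z)$ is concave.
\end{fact}
\begin{proof}
The first two claims are immediate. For the third, $z/\sqrt{z+x}=\sqrt{z+x}-x/\sqrt{z+x}$ is a sum of concave functions.
\end{proof}

\begin{fact}\label{fact:ray}
The function $\theta\mapsto B(\theta v,\theta w)$ is concave on $(0,\infty)$.
\end{fact}
\begin{proof}
It equals $\int|v-z|\,\theta g(\theta z)\,dz/z$, taken over the interval between $w$ and $v$. The integrand is concave in $\theta$ by Fact~\ref{fact:g}.
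\end{proof}

\begin{fact}\label{fact:J}
We have $2g(w)(1-\rho^{-1/2})\le J(v,w)\le g(w)\log(\rho)$. Moreover, for $\sigma\ge0$,
\[
\big|J((1+\sigma)v,(1+\sigma)w)-J(v,w)\big|\le\frac\sigma2\,|J(v,w)|\,.
\]
\end{fact}
\begin{proof}
Write $J(v,w)=\int_1^\rho g(wz)\,dz/z$. By Fact~\ref{fact:g}, $g(w)z^{-1/2}\le g(wz)\le g(w)$ for $z\ge1$, and the reverse inequalities hold for $z\le1$. Integrating gives the first claim. The second follows from
\[
g(z)\ge g((1+\sigma)z)\ge(1+\sigma)^{-1/2}g(z)\ge(1-\sigma/2)\,g(z)\,.\qedhere
\]
\end{proof}

\begin{fact}\label{fact:taylor}
(i) For $\xi\ge0$,
\[
B(v,w+\xi)\le B(v,w)+g(w)(1-\rho)\,\xi+g(w)\rho\,\xi^2/w\,.
\]
(ii) If $v'\ge v/2$ and $v'+\delta\ge v/2$, then for all $w'>0$,
\[
B(v'+\delta,w')\le B(v',w')+J(v',w')\,\delta+\sqrt2\,g(v)\,\delta^2/v\,.
\]
\end{fact}
\begin{proof}
Fact~\ref{fact:g} gives $0\le-zg'(z)\le g(z)/2$. For $z\ge w$ we therefore have
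\[
\partial_w^2B(v,z)=g'(z)+\frac{v\,(g(z)-zg'(z))}{z^2}\le\frac32\cdot\frac{v\,g(w)}{w^2}\,.
\]
For $z\ge v/2$ we have $\partial_v^2B(z,w')=g(z)/z\le2\sqrt2\,g(v)/v$. Both claims follow from Taylor's theorem.
\end{proof}

\subsection{Proofs of the Main Lemmas}\label{app:lemmas}

We first record what admissibility gives. If $\beta=0$, put $R=e^{3\eta h}$. Then $\eta\le\log(eh)/(200h)$, so $R\le\sqrt{eh}$. Using $\log(z)/\sqrt z\le2/e$ and $\log^2(z)/\sqrt z\le16/e^2$ at $z=eh$, we get
\begin{equation}\label{eq:small0}
\eta R\le\frac1{100}\,,\qquad6\eta^2R\le\kappa\,.
\end{equation}
If $\beta>0$, then $h\ge k$, and so
\begin{equation}\label{eq:small1}
\eta+\eta^2\beta\sqrt k\le\frac{\log(k)}{200k}+\frac{14\log^2(k)}{200^2\,k}\le\frac1{160}\,.
\end{equation}
In both cases \eqref{eq:comparator} gives
\begin{equation}\label{eq:delta}
\delta_i=-(a-\E_t[a])\,p_i-\lambda_iv_i\gamma_i\,\bbI\{i\in\cT\}\,.
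\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
The updates preserve the sum of the coordinates and the expectation $u$. We prove the remaining claims by induction, starting from $v_1=u>c$. It suffices to show that $v>c$ implies $|\delta_i|\le(v_i-c_i)/2$. Indeed, then $\bar v\ge v+\delta>c$, and the next comparator is a convex combination of $\bar v$ and $u$.

\emph{Case $\beta=0$.} We add to the induction hypothesis that in step $t$
\[
\max_i\rho_i\le e^{\eta h+2\eta(t-1)}\le R\,,
\]
which holds for $t=1$ by assumption. Here $\lambda_i=\eta$, $p=v$, and $\E_t[a]=\eta\ip{v,\gamma}\in[0,\eta]$. So \eqref{eq:delta} yields
\begin{equation}\label{eq:delta0}
-\eta(\rho_I+1)\,v_i\le\delta_i\le\eta v_i\,,
\end{equation}
and $|\delta_i|\le v_i/2$ by \eqref{eq:small0}. Furthermore, $\tilde v_i/\tilde w_i=\rho_i$, $\bar v\le(1+\eta)\tilde v$, and $\bar w=\tilde w/(1+\eta y)$. Hence $\bar v_i/\bar w_i\le e^{2\eta}\rho_i$. After the pull the ratio is at most $\max\{\bar v_i/\bar w_i,\,u_i/x_i\}$, which completes the induction.

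\emph{Case $\beta>0$.} We have $0\le a\le16\eta$, and $c_i=0$ for tracked arms. So \eqref{eq:delta} yields
\begin{equation}\label{eq:delta1}
|\delta_i|\le16\eta\,p_i+\eta\,(v_i-c_i)\,.
\end{equation}
Since $\sum_j(v_j-c_j)\ge1/2$, the Cauchy--Schwarz inequality gives
\[
\frac14\le P\sum_j(v_j-c_j)\,g_j(v_j)\le P\left(\frac1\eta+\beta\sqrt k\right).
\]
Thus $p_i\le\eta(v_i-c_i)/P\le4(1+\eta\beta\sqrt k)(v_i-c_i)$. By \eqref{eq:small1}, $|\delta_i|\le\frac{65}{160}(v_i-c_i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We move from $(v,w)$ to $(\tilde v,\tilde w)$, then to $(\bar v,\tilde w)$, and finally to $(\bar v,\bar w)$. Let $J_i$ and $\tilde J_i$ be the derivatives of $B_i$ in its first argument at $(v_i,w_i)$ and $(\tilde v_i,\tilde w_i)$. They agree for $i\ne I$.

\emph{Reinforcement.} If $I\in\cT$, then $(\tilde v_I,\tilde w_I)=(1+\sigma)(v_I,w_I)$ with $\sigma=\lambda_Iy/w_I$, and by Fact~\ref{fact:ray} the change in $B_I$ is at most its first-order term. If $I\notin\cT$, then $a=0$, and we use Fact~\ref{fact:taylor}(i) with $\xi=\lambda_Iy$. In both cases
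\[
\cB(\tilde v,\tilde w)\le\cB(v,w)+aJ_I+(1-\rho_I)\,y+\frac{\lambda_I\rho_I}{w_I}\,\bbI\{I\notin\cT\}\,.
\]

\emph{Correction.} By Lemma~\ref{lem:feasible} and Fact~\ref{fact:taylor}(ii),
\[
\cB(\bar v,\tilde w)\le\cB(\tilde v,\tilde w)+\ip{J,\delta}+\underbrace{(\tilde J_I-J_I)\,\delta_I}_{(A)}+\underbrace{\sqrt2\sum_i\frac{g_i(v_i)}{v_i}\,\delta_i^2}_{(B)}\,.
\]

\emph{Projection.} The three-point identity gives
\[
\cB(\bar v,\tilde w)-\cB(\bar v,\bar w)=\cB(\bar w,\tilde w)-\nu\sum_i(\bar v_i-\bar w_i)=\cB(\bar w,\tilde w)\ge0\,.
\]

We combine the three displays. The sum $aJ_I+\ip{J,\delta}=\ip{J,\bar v-v}$ has conditional mean zero, and $\E_t[(1-\rho_I)y]=\ip{w-v,\gamma}$. Hence
\begin{equation}\label{eq:step}
\E_t[\cB(\bar v,\bar w)]\le\cB(v,w)+\ip{w-v,\gamma}+\sum_{i\notin\cT}\lambda_i\rho_i+\E_t[(A)]+\E_t[(B)]\,.
\end{equation}
It remains to bound the last three terms by $250\eta+Q_t$.

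\emph{Case $\beta=0$.} The sum is empty, and $(A)=0$ because $J_i=\log(\rho_i)/\eta$ is invariant under scaling. We have
\[
\sum_iw_i(\rho_i+1)^2=4+\sum_i(\sqrt{\rho_i}+1)^2(\sqrt{v_i}-\sqrt{w_i})^2\le4+4R\,\KL(v,w)\,,
\]
by $\rho_i\le R$ and the standard inequality $\sum_i(\sqrt{v_i}-\sqrt{w_i})^2\le\KL(v,w)$. Since $\KL(v,w)=\eta\,\cB(v,w)$, inequalities \eqref{eq:delta0} and \eqref{eq:small0} give
\[
\E_t[(B)]\le\sqrt2\,\eta\sum_iw_i(\rho_i+1)^2\le6\eta+6\eta^2R\,\cB(v,w)\le6\eta+Q_t\,.
\]

\emph{Case $\beta>0$.} Since $\lambda_i\le\sqrt{w_i+x_i}/\beta$, the sum in \eqref{eq:step} is at most $Q_t$.

If $I\in\cT$, Fact~\ref{fact:J} gives $|J_I|\le6g_I(w_I)$ and then $|\tilde J_I-J_I|\le3\sigma g_I(w_I)\le3/w_I$. If $I\notin\cT$, then $|\tilde J_I-J_I|=\int_{w_I}^{\tilde w_I}g_I(z)\,dz/z\le1/w_I$. By \eqref{eq:delta1},
\[
\E_t[(A)]\le3\sum_i(16\eta\,p_i+\eta v_i)=51\eta\,.
\]

For tracked arms $v_i\ge w_i/16$, so $\lambda_i\le4/g_i(v_i)$ by Fact~\ref{fact:g}. Hence
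\[
\E_t[a^2]\le\sum_{i\in\cT}v_i\rho_i\lambda_i^2\le64\eta\sum_{i\in\cT}\frac{v_i}{g_i(v_i)}\le64\eta P\,.
\]
The definition of $p$ gives $\sum_ip_i^2g_i(v_i)/v_i\le1/P$. By \eqref{eq:delta},
\[
\E_t[(B)]\le2\sqrt2\left(\frac{\E_t[a^2]}P+\sum_{i\in\cT}\lambda_i^2v_i\,g_i(v_i)\right)\le2\sqrt2\,(64\eta+4\eta)\le193\eta\,.
\]
As $51+193\le250$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pull}]
By joint convexity of the relative entropy,
\begin{equation}\label{eq:jointconvex}
\KL(v_t,w_t)\le(1-\kappa)\KL(\bar v_{t-1},\bar w_{t-1})+\kappa\KL(u,x)\,.
\end{equation}
If $\beta=0$, multiplying by $(1+\kappa)/\eta$ proves the lemma, because $(1+\kappa)\kappa\le1/h$.

Let $\beta>0$. On the simplex $\cB=\KL/\eta+\beta\sum_iB_i^\circ$, where $B_i^\circ$ is the function $B$ of Section~\ref{app:facts} with $g(z)=(z+x_i)^{-1/2}$. Inequality \eqref{eq:jointconvex} takes care of the first part. For the second part we fix an arm and drop its index, so that $u,x,v,w$ are now scalars. We write $T=(\sqrt u-\sqrt x)^2/\sqrt x$.

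Follow the pull along the segment
\[
(v(\theta),w(\theta))=(1-\theta)(\bar v_{t-1},\bar w_{t-1})+\theta\,(u,x)\,,\qquad0\le\theta\le\kappa\,,
\]
which ends at $(v_t,w_t)$. At the point $(v,w)$ of the segment, with $\rho=v/w$ and $r=\sqrt\rho$, the derivative of $B^\circ$ in $\theta$ equals $M/(1-\theta)$, where
\[
M=\underbrace{uJ+x\,g(w)(1-\rho)}_{M_1}\ \underbrace{-\,vJ-w\,g(w)(1-\rho)}_{M_2}\,.
\]
The lower bound on $J$ in Fact~\ref{fact:J} gives
\[
M_2\le w\,g(w)\,(-2r^2+2r-1+r^2)=-w\,g(w)\,(r-1)^2\le0\,.
\]

\emph{Arms that are not rising.} The upper bound in Fact~\ref{fact:J} gives $J\le2g(w)(r-1)$, so
\[
M_1\le g(w)\big(2(u-x)(r-1)-x(r-1)^2\big)\le g(w)\left(\frac{2(u-x)^2}x-\frac x2(r-1)^2\right).
\]
Since $u\le4x$, we have $(u-x)^2/x\le9(\sqrt u-\sqrt x)^2$. Together with $g(w)\le1/\sqrt x$, this yields
\begin{equation}\label{eq:near}
M\le18\,T-\tfrac12\sqrt{w+x}\,(r-1)^2\,.
\end{equation}

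\emph{Rising arms.} Here $v\ge u/2$ along the segment, by Lemma~\ref{lem:feasible}. Also $J\le\int_w^\infty z^{-3/2}dz=2/\sqrt w$. Therefore
\[
uJ\le g(w)\left(2u+2u\sqrt{x/w}\right)\le g(w)\left(2u+2\sqrt{2ux\rho}\right)\le g(w)\left(6u+\frac{x\rho}2\right).
\]
Thus $M\le M_1\le g(w)(6u+x-x\rho/2)$. Since $\rho\sqrt{w+x}=g(w)(v+x\rho)$, we get
\begin{equation}\label{eq:far}
M\le\frac{6u+x+v/2}{\sqrt x}-\tfrac12\,\rho\sqrt{w+x}\,.
\end{equation}
We have $\E[v(\theta)]=u$, and $u>4x$ implies $u\le4(\sqrt u-\sqrt x)^2$. So the first term in \eqref{eq:far} has expectation at most $7u/\sqrt x\le28\,T$.

\emph{Integration.} We have $1\le1/(1-\theta)\le2$ on the segment. After integration over $\theta$, the positive terms in \eqref{eq:near} and \eqref{eq:far} contribute at most $2\kappa\cdot28\,T=28\,T/h$ in expectation.

We use the negative terms only for arms that are untracked in step $t$, and only for $\theta\in[\kappa/2,\kappa]$. On this range $v(\theta)/v_t$ and $w(\theta)/w_t$ lie in $[1/2,3/2]$, because $\kappa\le1/2$. Hence $\rho$ is within a factor $3$ of $\rho_t=v_t/w_t$, and
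\[
\rho\sqrt{w+x}\ge\frac{\rho_t\sqrt{w_t+x}}{3\sqrt2}\,.
\]
If the arm is untracked and not rising, then $\rho_t\notin[1/16,16]$, so $r\notin[1/2,2]$ and $(r-1)^2\ge\rho/4$. For every untracked arm, the negative term is therefore at least $\rho\sqrt{w+x}/8$ in absolute value on this range. Its contribution to the decrease of $\beta B^\circ$ is at least
\[
\beta\cdot\frac\kappa2\cdot\frac{\rho_t\sqrt{w_t+x}}{24\sqrt2}=\frac{98}{48\sqrt2}\cdot\frac{\rho_t\sqrt{w_t+x}}\beta\ge\frac{\rho_t\sqrt{w_t+x}}\beta\,,
\]
where we used $\kappa\beta^2=98$. The right-hand side is the share of this arm in $Q_t$. Summing over the arms proves the lemma.
\end{proof}

\subsection{Proofs of the lower bounds}\label{app:lower}

For an oblivious adversary it suffices to bound the regret from below on average over a random loss sequence drawn before the game. Losses that are not specified are zero.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
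We treat the two terms separately.

\emph{The delay of the observations.} This is the batching argument of \citet{WO02}. Let
\[
l=\min\{d+1,n\}\,,\qquad N=\lfloor n/l\rfloor\,,\qquad q=\min\{N,\lfloor\log_2(k)\rfloor\}\,,\qquad r=\lfloor N/q\rfloor\,.
\]
Label the arms with words in $\{0,1\}^q$ so that every word is used. Form $q$ groups, each consisting of $r$ batches of $l$ consecutive rounds. For each batch of group $j$ draw an independent fair bit. Throughout the batch, an arm has loss $0$ if its $j$-th letter equals this bit, and loss $1$ otherwise.

No feedback about a batch can be used within it, so the expected loss of the learner is $1/2$ per round. The best arm has the better letter in every group. By Khintchine's inequality, a sum of $r$ independent signs has expected absolute value at least $\sqrt{r/2}$. The expected regret is therefore at least
\[
\frac{ql}2\sqrt{r/2}\ge\frac l4\sqrt{qN}=\Omega\left(\min\left\{n,\sqrt{(d+1)n\log(k)}\right\}\right).
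\]
For $h\le1$ this already proves the theorem, since then $\min\{n,\psi(k,h)\}\le\sqrt{n\log(ek)}$.

\emph{The delay of the reports, $h\ge k$.} No report can be used in the first $h$ rounds. By \citet[Theorem 5.1]{ACFS02}, the minimax regret of a $k$-armed bandit game with $h\ge k$ rounds is at least $\sqrt{kh}/20$.

\emph{The delay of the reports, $2\le h<k$.} Let $q=\min\{\lfloor n/h\rfloor,\lfloor\log(k)/\log(h)\rfloor\}\ge1$. Label the arms with words in $[h]^q$ so that every word is used, and draw a secret word uniformly at random. In the $j$-th block of $h$ rounds, $j\le q$, an arm has loss $0$ if its $j$-th letter agrees with the secret word, and loss $1$ otherwise. Some arm has total loss $0$.

The $j$-th secret letter is independent of all earlier blocks, and no report about block $j$ can be used within it. Each round of the block tests a single letter, so its $r$-th round has loss $0$ with probability at most $r/h$. The expected regret is at least
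\[
q\,\frac{h-1}2\ge\frac18\min\left\{n,\frac{h\log(k)}{\log(h)}\right\}\ge\frac18\min\{n,\psi(k,h)\}\,.\qedhere
\]
\end{proof}

The last two proofs use the change-of-measure argument of \citet{ACFS02}. We recall that for $\varepsilon\le1/4$, the relative entropy of a fair coin with respect to a coin of mean $1/2-\varepsilon$ is at most $4\varepsilon^2$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:snapshots}]
The term $\sqrt{n\log(k)}$ follows from Theorem~\ref{thm:minimax} with $d=h=0$. For the other term, take $4(m+1)$ disjoint windows of $l=\lfloor n/(4(m+1))\rfloor\ge k$ consecutive rounds, and let $\varepsilon=\frac18\sqrt{k/l}$. Under $\mathbb P_0$ all losses are independent fair coins. Under $\mathbb P_{ij}$ the only change is that the losses of arm $i$ in window $j$ have mean $1/2-\varepsilon$.

Let $N_{ij}$ be the number of plays of arm $i$ in window $j$. Let $Y_{ij}=l-N_{ij}$ if no snapshot is requested in window $j$, and $Y_{ij}=0$ otherwise. The expected regret under $\mathbb P_{ij}$ is at least $\varepsilon\,\E_{ij}[Y_{ij}]$. At least three quarters of the windows contain no request, so the average of $\E_0[Y_{ij}]$ over $(i,j)$ is at least $\frac34(1-1/k)\,l\ge3l/8$.

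Stop the history at the end of window $j$ or at the first request in that window, whichever comes first, and before the request is answered. The stopped history determines $Y_{ij}\in[0,l]$. The relative entropy between its laws under $\mathbb P_0$ and $\mathbb P_{ij}$ is at most $4\varepsilon^2\E_0[N_{ij}]$. By Pinsker's and Jensen's inequalities, the average of $\E_{ij}[Y_{ij}]$ is at least
\[
\frac{3l}8-l\sqrt{2\varepsilon^2l/k}\ge\frac l8\,.
\]
So some $\mathbb P_{ij}$ forces regret at least $\varepsilon l/8=\sqrt{kl}/64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Each arm holds a coin, whose value is its current loss. The adversary redraws all coins at the start of each block of $h$ rounds, and redraws the coin of the played arm after each round. Under $\mathbb P_0$ all coins are fair. Under $\mathbb P_i$ the coins of arm $i$ have mean $1/2-\varepsilon$, where $\varepsilon=1/(8\sqrt Z)$ and $Z=2n/h+n/k\ge2$.

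A current coin has been revealed neither by an observation nor by a report, and the times of the redraws depend only on the actions and the clock. Hence, given the information of the learner, every current coin has its original distribution. If $N_i$ is the number of plays of arm $i$, the pseudo-regret against arm $i$ under $\mathbb P_i$ equals $\varepsilon(n-\E_i[N_i])$.

At most $2n/h+N_i$ coins are drawn for arm $i$. By the chain rule, the relative entropy between $\mathbb P_0$ and $\mathbb P_i$ is at most $4\varepsilon^2(2n/h+\E_0[N_i])$. Pinsker's and Jensen's inequalities give
\[
\frac1k\sum_{i=1}^k\E_i[N_i]\le\frac nk+n\varepsilon\sqrt{2Z}\le\frac{3n}4\,.
\]
So for some $i$ the pseudo-regret is at least $\varepsilon n/4=n/(32\sqrt Z)$. Since $Z\le3n/\min\{h,k\}$, this is at least $\frac1{56}\sqrt{n\min\{h,k\}}$.
\end{proof}

\end{document}
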